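# The Spectrum of the Columns Selected by the LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of the LASSO through approximate message passing (AMP) need the selected columns of the design to be well conditioned, and they establish this with unspecified constants. We compute the limiting spectrum of these columns for an i.i.d. Gaussian design with $n/p\to\delta$. The bulk follows the Marchenko–Pastur law, but selection can create an outlier on either side, and both outliers are given by the roots of one explicit quadratic. The lower end of the spectrum gives the sharp constant in the bound on the distance to the LASSO estimator by a small subgradient. The upper end produces a phase transition that state evolution does not detect. Below an explicit threshold, AMP with deterministic coefficients converges at finite $n$ and finds the LASSO support in $O(\log n)$ iterations. Above it, the iterates are at macroscopic distance from the estimator infinitely often, and AMP with the usual empirical coefficients never settles on the LASSO sign pattern either.

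## 1 INTRODUCTION

Suppose a signal $\boldsymbol\beta\in\mathbb R^p$ is observed through an $n\times p$ matrix $\mathbf X$ as
$$\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w .$$
For $\lambda>0$, the LASSO estimator [Tibshirani, 1996] is
$$\widehat{\boldsymbol\beta}=\arg\min_{\mathbf x}\mathcal C_\lambda(\mathbf x),\qquad \mathcal C_\lambda(\mathbf x)=\tfrac12\|\mathbf y-\mathbf X\mathbf x\|^2+\lambda\|\mathbf x\|_1 .$$
We write $S$ for its support and $\mathbf X_S$ for the selected columns.

For Gaussian $\mathbf X$, [Bayati and Montanari, 2012] found the limiting LASSO loss by showing that AMP approaches $\widehat{\boldsymbol\beta}$ when $n\to\infty$ first and the number of iterations $t\to\infty$ second. [Rush, 2020] gave a finite sample version for $t=O(\log n/\log\log n)$. Both use an optimization lemma, which says that a point with a small subgradient is close to $\widehat{\boldsymbol\beta}$. Its hardest hypothesis [Rush, 2020, Lemma 4, Condition 3] is a lower bound on the singular values of $\mathbf X_T$ for data-dependent sets $T$ close to $S$.

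We ask what these singular values are. If $S$ were independent of $\mathbf X$ and $|S|/n\to b$, the extreme ones would converge to $1\pm\sqrt b$. We show that this can fail at both ends, and we find the correct limits. The lower limit determines the best constant in the optimization lemma. The upper limit governs AMP when $t\to\infty$ first, an order of limits in which the finite sample bound gives no information [Rush, 2020, Remark 2].

The closest spectral result we know is [Asgari et al., 2025], which finds the limiting spectral distribution of the Hessian at the minimizer of a smooth convex risk. A limiting distribution does not locate outliers. For the LASSO, local curvature bounds with unspecified constants appear in [Celentano et al., 2023b]. AMP for sparse regression has been tracked for polynomially many iterations [Li and Wei, 2024], which does not decide whether it converges. Convergence at finite $n$ was proved for $\mathbb Z_2$-synchronization by [Celentano et al., 2023a], who also study the linearization at a data-dependent fixed point. AMP is known to diverge on designs with a non-zero mean or an unusually large singular value [Caltagirone et al., 2014, Rangan et al., 2019]. Here the design is i.i.d. and centered, and the large singular value is created by selection.

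**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_{\min},\sigma_{\max}$ for extreme singular values. Limits of random quantities as $n\to\infty$ are in probability, and "w.h.p." means with probability tending to one. Constants $C,c>0$ do not depend on $n$ or $t$. We use without comment that $\|\mathbf X\|\le C$ w.h.p.

**Outline.** Section 2 recalls AMP. Section 3 states the main results, Theorems 2–4, and deduces Theorem 3 from Theorem 2. Section 4 proves Theorem 2, Section 5 proves Theorem 4, and Section 6 discusses what remains open.

## 2 AMP AND THE LASSO

We assume that $\mathbf X,\boldsymbol\beta,\mathbf w$ are independent and satisfy the following.

**(A1) Measurement Matrix:** The entries of $\mathbf X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$.

**(A2) Signal:** The entries of $\boldsymbol\beta$ are i.i.d. copies of a sub-Gaussian variable $B$ with $P(B\ne0)>0$.

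**(A3) Measurement Noise:** The entries of $\mathbf w$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Almost surely, $\widehat{\boldsymbol\beta}$ is unique and $\mathbf X_S$ has full column rank [Tibshirani, 2013].

**AMP Definitions.** Let $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. Starting from $\boldsymbol\beta^0=\mathbf 0$ and $\mathbf z^0=\mathbf y$, AMP computes
$$\mathbf d^t=\boldsymbol\beta^t+\mathbf X^T\mathbf z^t,\qquad \boldsymbol\beta^{t+1}=\eta(\mathbf d^t;\theta_t),\qquad \mathbf z^{t+1}=\mathbf y-\mathbf X\boldsymbol\beta^{t+1}+b_{t+1}\mathbf z^t. \tag{1}$$
The thresholds are $\theta_t=\alpha\tau_t$, where $\tau_0^2=\sigma^2+\mathbb E[B^2]/\delta$ and
$$\tau_{t+1}^2=\sigma^2+\delta^{-1}\mathbb E\big[(\eta(B+\tau_tZ;\alpha\tau_t)-B)^2\big], \tag{2}$$
with $Z\sim\mathcal N(0,1)$ independent of $B$. We consider both standard choices of $b_t$:

- *Empirical AMP* uses $b_t=\|\boldsymbol\beta^t\|_0/n$, as in [Rush, 2020].
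- *Deterministic AMP* uses its limit, $b_t=\delta^{-1}P(|B+\tau_{t-1}Z|>\theta_{t-1})$.

We take $\alpha=\alpha(\lambda)$ from the calibration of [Bayati and Montanari, 2012]. Then $\tau_t$ converges to a fixed point $\tau$ of (2). Put $\theta=\alpha\tau$ and $\mathsf s=\operatorname{sign}\eta(B+\tau Z;\theta)\in\{0,\pm1\}$, and define
$$b=\frac{\mathbb E[\mathsf s^2]}{\delta},\qquad \gamma=\frac{\mathbb E[\mathsf s^2(Z-\alpha\mathsf s)^2]}{\delta},\qquad \omega=\frac{\alpha\,\mathbb E[\mathsf s(Z-\alpha\mathsf s)]}{\delta}. \tag{3}$$
The calibration reads $\lambda=\theta(1-b)$, so $0<b<1$.

On $\{\mathsf s\neq0\}$ we have $\eta(B+\tau Z;\theta)-B=\tau(Z-\alpha\mathsf s)$. Hence $\tau^2\ge\sigma^2+\gamma\tau^2$, so $\gamma<1$. Differentiation shows that $\gamma$ is the slope of the map $\tau_t^2\mapsto\tau_{t+1}^2$ at its fixed point. Therefore deterministic AMP satisfies
$$|\theta_t-\theta|+|b_t-b|\le C_q\,q^t\qquad\text{for every }q>\gamma. \tag{4}$$

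### 2.1 AMP Performance

**Theorem 1** ([Bayati and Montanari, 2011, Lemma 1], [Bayati and Montanari, 2012, Thm. 1.8, Lemmas 4.1 and 4.3]). *For fixed $t$, we have $\|\mathbf z^t\|^2/n\to\tau_t^2$, and the empirical law of $(\beta_j,d_j^t)_{j\le p}$ converges in the Wasserstein distance $W_2$ to the law of $(B,B+\tau_tZ)$. Moreover,*
$$\lim_{t\to\infty}\lim_{n\to\infty}n^{-1/2}\big(\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|+\|\mathbf z^t-\mathbf z^{t-1}\|\big)=0 .$$

The cited statements concern empirical AMP. They imply that its coefficients converge to the deterministic ones. By induction, the two algorithms differ by $o(\sqrt n)$ at each fixed $t$, so Theorem 1 holds for both.

### 2.2 The LASSO Solution as a Fixed Point

Set
$$\mathbf r=\mathbf y-\mathbf X\widehat{\boldsymbol\beta},\qquad \widehat{\mathbf z}=\frac{\mathbf r}{1-b},\qquad \widehat{\mathbf d}=\widehat{\boldsymbol\beta}+\mathbf X^T\widehat{\mathbf z}.$$
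The optimality conditions say that $\widehat{\boldsymbol\beta}=\eta(\widehat{\mathbf d};\theta)$. By (1) and Theorem 1, $\|\mathbf z^t-\widehat{\mathbf z}\|/\sqrt n$ and $\|\mathbf d^t-\widehat{\mathbf d}\|/\sqrt n$ vanish in the same double limit. Since $B+\tau Z$ has no atoms, it follows that
$$\frac1p\sum_j\delta_{(\beta_j,\widehat d_j)}\xrightarrow{W_2}\operatorname{Law}(B,B+\tau Z),\qquad \frac{\|\widehat{\mathbf z}\|}{\sqrt n}\to\tau,\qquad \frac{|S|}{n}\to b. \tag{5}$$

Let $\Delta_j=\big||\widehat d_j|-\theta\big|$ be the distance of coordinate $j$ from the threshold. For every $c>0$ there is $\epsilon>0$ such that, w.h.p.,
$$\#\{j:|e_j|\ge\Delta_j\}\le cn\qquad\text{for all }\mathbf e\text{ with }\|\mathbf e\|\le\epsilon\sqrt n. \tag{6}$$
Indeed, the count is at most $\#\{j:\Delta_j\le\sqrt\epsilon\}+\epsilon n$.

**Lemma 1.** *For each fixed $\lambda>0$, almost surely $|\mathbf X_j^T\mathbf r|<\lambda$ for all $j\notin S$. Moreover, $\min_j\Delta_j\ge1/(n\log n)$ w.h.p.*

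*Proof.* Let $\mathbf r^{(j)}$ be the LASSO residual of $\mathbf y$ when column $j$ is deleted. Given $(\boldsymbol\beta,\mathbf y,\mathbf X_{-j})$, the variable $\mathbf X_j^T\mathbf r^{(j)}$ is Gaussian with variance $\|\mathbf r^{(j)}\|^2/(n+\beta_j^2/\sigma^2)$, or is zero if $\mathbf r^{(j)}=\mathbf 0$. For $j\notin S$ we have $\mathbf r^{(j)}=\mathbf r$, which gives the first claim.

A LASSO residual is the projection of the response onto a convex set. For $j\in S$, this gives $\|\mathbf r^{(j)}-\mathbf r\|\le\|\mathbf X_j\||\widehat\beta_j|=\|\mathbf X_j\|\Delta_j$. Thus w.h.p., every $j$ with $\Delta_j<1/(n\log n)$ satisfies
$$\big||\mathbf X_j^T\mathbf r^{(j)}|-\lambda\big|\le \frac C{n\log n},\qquad \|\mathbf r^{(j)}\|^2\ge cn,\qquad \beta_j^2\le Cn .$$
For each $j$ this event has probability $O(1/(n\log n))$. A union bound finishes the proof. □

## 3 MAIN RESULTS

Let $I_b=[(1-\sqrt b)^2,(1+\sqrt b)^2]$. The map
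$$\ell(\mu)=(1-\mu)(1-b/\mu)$$
is a conformal bijection from $\{|\mu|>\sqrt b\}$ onto $\mathbb C\setminus I_b$. Define
$$Q(\mu)=(\mu-\gamma)(\mu-b+\alpha^2b)+\omega^2. \tag{7}$$
Call a root of $Q$ *large* if its modulus exceeds $\sqrt b$, and let
$$\mathcal L=I_b\cup\{\ell(\mu):\mu\text{ is a large root of }Q\}.$$

**Theorem 2.** *Under (A1)–(A3), the large roots are real and less than $1$, and at most one is negative. Thus $\ell_{\min}=\min\mathcal L$ and $\ell_{\max}=\max\mathcal L$ are positive. Furthermore:*

*(a) The spectral distribution of $\mathbf X_S^T\mathbf X_S$ converges to the Marchenko–Pastur law on $I_b$. Each large root $\mu$ gives one eigenvalue converging to $\ell(\mu)$. The maximal distance of the remaining eigenvalues from $I_b$ tends to zero.*

*(b) For every $\epsilon>0$ there is $c>0$ such that, w.h.p., all sets $T$ with $|T\triangle S|\le cn$ satisfy*
$$|\sigma_{\min}^2(\mathbf X_T)-\ell_{\min}|\le\epsilon,\qquad |\sigma_{\max}^2(\mathbf X_T)-\ell_{\max}|\le\epsilon .$$

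The lower end of the spectrum gives the sharp form of the optimization lemma.

**Theorem 3.** *For every $K>1/\ell_{\min}$ there is $\epsilon>0$ such that, w.h.p.,*
$$\|\mathbf x-\widehat{\boldsymbol\beta}\|\le K\|\mathbf g\|\qquad\text{for all }\mathbf x\in\mathbb R^p\text{ and }\mathbf g\in\partial\mathcal C_\lambda(\mathbf x)\text{ with }\|\mathbf g\|\le\epsilon\sqrt n .$$
*If $K<1/\ell_{\min}$, then w.h.p. this statement fails for every $\epsilon>0$.*

The upper end governs AMP. Since $\ell(-1)=2(1+b)$, Theorem 2 shows that $\ell_{\max}>2(1+b)$ exactly when $Q(-1)<0$, that is, when
$$(1+\gamma)(\alpha^2b-1-b)>\omega^2. \tag{8}$$
Let $\rho_*$ be the largest of $\sqrt b$, $\gamma$ and the moduli of the roots of $Q$. By Theorem 2, $\rho_*<1$ exactly when $Q(-1)>0$.

**Theorem 4.** *(a) Suppose $Q(-1)>0$, and let $\rho\in(\rho_*,1)$. Then w.h.p. deterministic AMP satisfies*
$$\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|\le C\sqrt n\,\rho^t\qquad\text{for all }t\ge0,$$
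*and $\operatorname{sign}\boldsymbol\beta^t=\operatorname{sign}\widehat{\boldsymbol\beta}$ for all $t\ge\frac32\log n/\log(1/\rho)$.*

*(b) Suppose $Q(-1)<0$. There is $c>0$ such that, w.h.p., the following hold.*

1. *For both algorithms, $\operatorname{sign}\boldsymbol\beta^t\neq\operatorname{sign}\widehat{\boldsymbol\beta}$ for infinitely many $t$.*
2. *Deterministic AMP satisfies $\limsup_{t\to\infty}\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|\ge c\sqrt n$.*
3. *Empirical AMP does not converge to any vector within distance $c\sqrt n$ of $\widehat{\boldsymbol\beta}$.*

**Remark 1.** Theorem 1 holds in both phases, and the fixed point of (2) is always stable. Under (8), the limits $n\to\infty$ and $t\to\infty$ therefore do not commute for deterministic AMP.

**Remark 2.** The unstable phase does not require a special prior. Cauchy–Schwarz gives $\omega^2\le\alpha^2b\gamma$, so (8) holds whenever $\alpha^2b\ge2(1+b)$. Also $\delta b\ge2\Phi(-\alpha)$, where $\Phi$ is the Gaussian CDF. Hence (8) holds if
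$$\delta\le(2/b)\,\Phi\big(-\sqrt{2+2/b}\big).$$
For example, it holds for every prior and noise level when $p\ge35n$ and $\lambda$ is chosen so that $b=1/2$.

**Remark 3.** Both outliers occur. The table evaluates the formulas in two limiting cases. In the first, the amplitude of $B$ tends to zero. In the second, $B=M$ with probability $0.004$ and $B=0$ otherwise, and $M\to\infty$.

| $\delta$ | $\alpha$ | $I_b$ | $\ell_{\min}$ | $\ell_{\max}$ | $2(1+b)$ | Phase |
|---|---|---|---|---|---|---|
| 0.1 | 2 | $[0.106,\,2.804]$ | 0.106 | 3.092 | 2.910 | unstable |
| 0.05 | 3 | $[0.402,\,1.865]$ | 0.355 | 2.089 | 2.268 | stable |

*Proof of Theorem 3.* Fix $\iota\in(0,\ell_{\min})$, and take $c$ from Theorem 2(b) with tolerance $\iota$. Let $\widehat{\mathbf s}=\mathbf X^T\mathbf r/\lambda$. By (5), we can choose $c_1>0$ so that $T_0=\{j:|\widehat s_j|>1-c_1\}\supset S$ satisfies $|T_0\setminus S|\le cn/2$ w.h.p.

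Put $\mathbf e=\mathbf x-\widehat{\boldsymbol\beta}$. Then $\mathbf g=\mathbf X^T\mathbf X\mathbf e+\lambda(\mathbf s'-\widehat{\mathbf s})$ for some $\mathbf s'\in\partial\|\mathbf x\|_1$. Each product $(s_j'-\widehat s_j)e_j$ is nonnegative, and it is at least $c_1|e_j|$ for $j\notin T_0$. Therefore
$$\|\mathbf g\|\|\mathbf e\|\ge\|\mathbf X\mathbf e\|^2+\lambda c_1\|\mathbf e_{T_0^c}\|_1. \tag{9}$$
Form $T$ by adding to $T_0$ the $m=\lfloor cn/2\rfloor$ remaining coordinates with the largest $|e_j|$. By (9),
$$\|\mathbf e_{T^c}\|\le\|\mathbf e_{T_0^c}\|_1/\sqrt m\le C_\iota\epsilon\|\mathbf e\|.$$
Theorem 2(b) now gives $\|\mathbf X\mathbf e\|\ge(\sqrt{\ell_{\min}-\iota}-C'_\iota\epsilon)\|\mathbf e\|$. Insert this in (9), and take first $\iota$ and then $\epsilon$ small.

For sharpness, let $\mathbf e$ be a sufficiently short eigenvector of $\mathbf X_S^T\mathbf X_S$ for its least eigenvalue, extended by zero. Then $\widehat{\boldsymbol\beta}+\mathbf e$ has the same signs as $\widehat{\boldsymbol\beta}$. By Lemma 1 we can choose $\mathbf s'$ so that $\mathbf g_{S^c}=\mathbf 0$. This gives $\mathbf g=\sigma_{\min}^2(\mathbf X_S)\mathbf e$. □

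## 4 CONDITIONING LEMMA

We find the law of the design given the LASSO output. The Jacobian below appears, for a fixed design, in [Zhou, 2014]. It plays the role of the determinant in the Kac–Rice formula.

Let $k=|S|$ and $\mathcal G=\sigma(\boldsymbol\beta,\widehat{\boldsymbol\beta},\mathbf r,\mathbf X^T\mathbf r)$. On the event $1\le k<n$, define
$$\mathbf a=\frac{\mathbf X^T\mathbf r}{\|\mathbf r\|},\qquad \mathbf u=\widehat{\boldsymbol\beta}-\boldsymbol\beta,\qquad \mathbf v=\frac{\mathbf u}{\sqrt{n\sigma^2+\|\mathbf u\|^2}}.$$
Complete $\mathbf r/\|\mathbf r\|$ to an orthonormal basis of $\mathbb R^n$, measurably in $\mathbf r$. In this basis the first row of $\mathbf X$ is $\mathbf a^T$. Let $\mathbf X'$ consist of the other $n-1$ rows. Let $P_0$ be the law under which these rows are i.i.d. $\mathcal N(\mathbf 0,(\mathbf I-\mathbf v\mathbf v^T)/n)$.

**Lemma 2.** *On $\{1\le k<n\}$, the law of $\mathbf X'$ given $\mathcal G$ has density proportional to $\det(\mathbf X_S^T\mathbf X_S)$ with respect to $P_0$. For every event $E$,*
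$$P(E\mid\mathcal G)\le e^{k/(n-k)}\sqrt{P_0(E)}. \tag{10}$$

*Proof.* Condition on $\boldsymbol\beta$, and fix a support $S$ and signs $\mathbf s\in\{\pm1\}^S$. Write $D=\det(\mathbf X_S^T\mathbf X_S)$. For fixed $\mathbf X$, the map $(\mathbf x,\mathbf r)\mapsto\mathbf y=\mathbf X_S\mathbf x+\mathbf r$ is a bijection from $\mathbb R^k\times\{\mathbf r:\mathbf X_S^T\mathbf r=\lambda\mathbf s\}$ onto $\mathbb R^n$, with Jacobian $D^{1/2}$. The LASSO has support $S$ and signs $\mathbf s$ exactly when
$$\operatorname{sign}\mathbf x=\mathbf s,\qquad\|\mathbf X_{S^c}^T\mathbf r\|_\infty\le\lambda, \tag{11}$$
and in that case $\widehat{\boldsymbol\beta}_S=\mathbf x$.

For $F\ge0$, with inner integrals taken over affine subspaces,
$$\int d\mathbf X\int_{\mathbf X_S^T\mathbf r=\lambda\mathbf s}F\,D^{-1/2}\,d\mathbf r=\int d\mathbf r\int_{\mathbf X_S^T\mathbf r=\lambda\mathbf s}F\,\|\mathbf r\|^{-k}\,d\mathbf X .$$
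To verify this, take $F$ continuous with compact support in $\{D>0,\mathbf r\ne\mathbf 0\}$. By Fubini's theorem, both sides are the limit as $h\to0$ of $(2h)^{-k}\iint F\,\mathbb I\{\|\mathbf X_S^T\mathbf r-\lambda\mathbf s\|_\infty<h\}$.

For fixed $\mathbf r$, the affine constraint fixes $\mathbf a_S$ and leaves $\mathbf a_{S^c}$ and $\mathbf X'$ free. Also $\mathbf w=\mathbf r+\mathbf X\mathbf u$. So on (11), the variables $(\mathbf x,\mathbf r,\mathbf a_{S^c},\mathbf X')$ have density proportional to
$$\frac{D}{\|\mathbf r\|^k}\exp\Big\{-\frac n2\big(\|\mathbf a\|^2+\|\mathbf X'\|_F^2\big)-\frac{(\|\mathbf r\|+\mathbf a^T\mathbf u)^2+\|\mathbf X'\mathbf u\|^2}{2\sigma^2}\Big\}.$$
The conditions (11) do not involve $\mathbf X'$, and $(n\mathbf I+\mathbf u\mathbf u^T/\sigma^2)^{-1}=(\mathbf I-\mathbf v\mathbf v^T)/n$. This proves the first claim.

Under $P_0$, for any fixed set $T$,
$$\mathbf X_T^T\mathbf X_T=\mathbf a_T\mathbf a_T^T+\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2},\qquad\boldsymbol\Sigma=\mathbf I-\mathbf v_T\mathbf v_T^T, \tag{12}$$
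where $\mathbf W=\mathbf G^T\mathbf G$ and $\mathbf G$ is $(n-1)\times|T|$ with i.i.d. $\mathcal N(0,1/n)$ entries. Take $T=S$ and rotate $\boldsymbol\Sigma^{-1/2}\mathbf a_S$ onto the last axis. Gram–Schmidt shows that $D$ is distributed as a constant multiple of
$$\big(\chi^2_{n-k}+n\|\boldsymbol\Sigma^{-1/2}\mathbf a_S\|^2\big)\prod_{i=1}^{k-1}\chi^2_{n-i},$$
with independent chi-squared variables. Hence
$$\frac{\mathbb E_0[D^2]}{(\mathbb E_0D)^2}\le\prod_{i=1}^k\Big(1+\frac2{n-i}\Big)\le e^{2k/(n-k)},$$
and (10) follows from Cauchy–Schwarz. □

By (5) and the fixed point equation for $\tau$,
$$\|\mathbf a_S\|^2\to\alpha^2b,\qquad\|\mathbf v_S\|^2\to\gamma,\qquad\mathbf a_S^T\mathbf v_S\to\omega. \tag{13}$$
Convergence in $W_2$ gives uniform integrability of squares, so also
$$\lim_{c\to0}\limsup_{n\to\infty}\max_{|J|\le cn}\big(\|\mathbf a_J\|+\|\mathbf v_J\|\big)=0. \tag{14}$$
Passing to subsequences, we may assume that (5) holds almost surely, and treat $S,\mathbf a,\mathbf v$ as deterministic sequences. Since $k/n\to b<1$, (10) shows that any event holding w.h.p. under $P_0$ also holds w.h.p. under $P$.

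*Proof of Theorem 2.* Work under $P_0$. Let $T=T_n$ be any deterministic sequence with $|T\triangle S|=o(n)$, and put $\mathbf H=\mathbf X_T^T\mathbf X_T$. By (14), the limits (13) hold with $T$ in place of $S$. By (12), $\mathbf H-\mathbf W$ has rank at most three, so $\mathbf H$ has the Marchenko–Pastur limit.

We locate the outliers by the determinant method of [Benaych-Georges and Nadakuditi, 2011]. Put $\widetilde{\mathbf a}=\boldsymbol\Sigma^{-1/2}\mathbf a_T$, $\widetilde{\mathbf v}=\boldsymbol\Sigma^{-1/2}\mathbf v_T$ and $\mathbf R=(\mathbf W-\ell)^{-1}$. Since $\boldsymbol\Sigma^{-1}=\mathbf I+\widetilde{\mathbf v}\widetilde{\mathbf v}^T$,
$$\frac{\det(\mathbf H-\ell)}{\det(\mathbf W-\ell)}=\det\boldsymbol\Sigma\,\Big[(1+\widetilde{\mathbf a}^T\mathbf R\widetilde{\mathbf a})(1-\ell\,\widetilde{\mathbf v}^T\mathbf R\widetilde{\mathbf v})+\ell\,(\widetilde{\mathbf a}^T\mathbf R\widetilde{\mathbf v})^2\Big]. \tag{15}$$
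Here $\det\boldsymbol\Sigma\to1-\gamma$, and
$$\|\widetilde{\mathbf a}\|^2\to\alpha^2b+\frac{\omega^2}{1-\gamma},\qquad\|\widetilde{\mathbf v}\|^2\to\frac\gamma{1-\gamma},\qquad\widetilde{\mathbf a}^T\widetilde{\mathbf v}\to\frac\omega{1-\gamma}.$$

The extreme eigenvalues of $\mathbf W$ converge to the ends of $I_b$ [Bai and Yin, 1993]. By rotational invariance, $\mathbf x^T\mathbf R\mathbf x'-m(\ell)\,\mathbf x^T\mathbf x'\to0$ for bounded deterministic vectors, locally uniformly on $\mathbb C\setminus I_b$. Here $m$ is the Marchenko–Pastur Stieltjes transform, the solution of $m=(1-b-\ell-b\ell m)^{-1}$ that vanishes at infinity. At $\ell=\ell(\mu)$ this gives
$$m=\frac1{\mu-b},\qquad\ell m=\frac{1-\mu}\mu. \tag{16}$$
So (15) converges locally uniformly to
$$\frac1{\mu(\mu-b)}\Big[\Big(\mu-b+\alpha^2b+\frac{\omega^2}{1-\gamma}\Big)(\mu-\gamma)+\frac{(1-\mu)\omega^2}{1-\gamma}\Big]=\frac{Q(\mu)}{\mu(\mu-b)}.$$
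Since $\|\mathbf H\|\le C$ w.h.p., Hurwitz's theorem gives the assertions of (a) for $\mathbf H$, with multiplicities.

The large roots are real because the eigenvalues are real. A negative large root gives an outlier above $I_b$. There is at most one, because by (12) at most one eigenvalue of $\mathbf H$ exceeds $\|\mathbf W\|$. By (7), every real root lies between $\gamma$ and $b-\alpha^2b$, so it is less than $1$.

For (b), we have shown that $\sigma_{\min}(\mathbf X_T)\to\sqrt{\ell_{\min}}$ and $\sigma_{\max}(\mathbf X_T)\to\sqrt{\ell_{\max}}$ along every sequence with $|T\triangle S|=o(n)$. Fix $\iota>0$. By a diagonal argument, for small $c$ and large $n$, their medians are within $\iota$ of these limits whenever $|T\triangle S|\le cn$.

Both singular values are $n^{-1/2}$-Lipschitz functions of standard Gaussians. Each therefore deviates from its median by more than $\iota$ with probability at most $2e^{-n\iota^2/2}$. There are at most $e^{Cnc\log(1/c)}$ sets $T$, so a union bound proves (b) for small $c$. □

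## 5 STABILITY LEMMAS

Two facts are needed to pass from the spectrum to the algorithm. First, AMP almost surely does not land on the stable manifold of an unstable fixed point. Second, the coordinates that cross the threshold have little effect on one another.

### 5.1 Unstable Sign Patterns

**Lemma 3.** *Fix $n$ and $p$. For either algorithm, the following event has probability zero: $\operatorname{sign}\boldsymbol\beta^t$ is eventually constant, with support $T$, while $b'=\lim_t b_t\in(0,1)$ and $\sigma^2_{\max}(\mathbf X_T)>2(1+b')$.*

*Proof.* There are countably many eventually constant sequences of sign vectors $(\mathbf s^t)$, so fix one, with final value $\mathbf s$. It determines $(b_t)$, and $\sum_t|b_t-b'|<\infty$. Along this sequence, the thresholding step is
$$\boldsymbol\beta^{t+1}=\mathbf P_{t+1}(\boldsymbol\beta^t+\mathbf X^T\mathbf z^t)-\theta_t\mathbf s^{t+1},$$
where $\mathbf P_{t+1}$ projects onto the support of $\mathbf s^{t+1}$. Use this formula to define the iterates for all $(\mathbf X,\mathbf y)$. They are affine in $\mathbf y$ and polynomial in $\mathbf X$.

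Write $\mathbf X=\kappa\bar{\mathbf X}$ with $\|\bar{\mathbf X}\|_F=1$, and condition on $\bar{\mathbf X}$. Then $(\kappa,\mathbf y)$ has a density. The top singular value $\varsigma$ of $\bar{\mathbf X}_T$ is almost surely simple. Let $\boldsymbol\xi$ and $\boldsymbol\zeta$ be its right and left singular vectors. For all $t$ beyond a fixed time, $x_t=\boldsymbol\xi^T\boldsymbol\beta^t_T$ and $z_t=\boldsymbol\zeta^T\mathbf z^t$ satisfy
$$x_{t+1}=x_t+\kappa\varsigma z_t-\theta_t\boldsymbol\xi^T\mathbf s_T,\qquad z_t=\boldsymbol\zeta^T\mathbf y-\kappa\varsigma x_t+b_tz_{t-1}. \tag{17}$$

Let $\partial$ denote differentiation in $\mathbf y$ in the direction $\boldsymbol\zeta$. The quantities $E_t=1-\kappa\varsigma\,\partial x_t$ and $F_t=\partial z_t$ are polynomials in $\kappa$. With $\ell=\kappa^2\varsigma^2$,
$$\begin{pmatrix}E_{t+1}\\F_t\end{pmatrix}=\begin{pmatrix}1-\ell&-\ell b_t\\1&b_t\end{pmatrix}\begin{pmatrix}E_t\\F_{t-1}\end{pmatrix}.$$
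The limiting matrix $\mathbf M$ has characteristic polynomial $\mu^2-(1+b'-\ell)\mu+b'$.

Now let $\kappa$ range over $\Omega=\{\kappa\in\mathbb C:\kappa^2\varsigma^2\notin I_{b'}\}$. This is the plane with two segments removed, so it is connected, and it contains $0$. On $\Omega$, the matrix $\mathbf M$ has a strictly dominant eigenvalue $\mu(\kappa)$, which is analytic, and the powers of $\mathbf M/\mu$ converge locally uniformly. Since $b_t-b'$ is summable, variation of constants and Gronwall's inequality show that
$$\Lambda(\kappa)=\lim_{t\to\infty}\mu(\kappa)^{-t}E_t(\kappa)$$
exists locally uniformly. Thus $\Lambda$ is analytic. At $\kappa=0$ we have $\mu=1$ and $E_t=1$, so $\Lambda(0)=1$. Hence $\Lambda$ has at most countably many zeros.

Take a real $\kappa$ with $\Lambda(\kappa)\ne0$ and $\ell>2(1+b')$, so that $\mu<-1$. The forcing in (17) is bounded, so the same argument gives $\mu^{-t}x_t\to L(\mathbf y)$. The function $L$ is affine with $\partial L=-\Lambda(\kappa)/(\kappa\varsigma)\ne0$, so $L(\mathbf y)\neq0$ for almost every $\mathbf y$.

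The other singular directions obey (17) with smaller $\varsigma$, and grow as $o(|\mu|^t)$. Therefore $\mu^{-t}\boldsymbol\beta^t_T\to L(\mathbf y)\boldsymbol\xi\ne\mathbf 0$. Since $\mu<0$, some coordinate eventually alternates in sign, so AMP does not follow $(\mathbf s^t)$. □

### 5.2 Threshold Crossings

Consider deterministic AMP, with error $\mathbf h^t=(\boldsymbol\beta^t-\widehat{\boldsymbol\beta},\ \mathbf z^{t-1}-\widehat{\mathbf z})$. Let $\mathbf P$ project onto the coordinates in $S$, and define linear maps
$$\mathbf C(\mathbf x,\mathbf f)=\mathbf x+\mathbf X^T(b\mathbf f-\mathbf X\mathbf x),\qquad\mathbf A(\mathbf x,\mathbf f)=\big(\mathbf P\mathbf C(\mathbf x,\mathbf f),\ b\mathbf f-\mathbf X\mathbf x\big),\qquad\mathbf B\mathbf x=(\mathbf x,\mathbf 0).$$
By (1) and (4), for every $q>\gamma$,
$$\mathbf h^{t+1}=\mathbf A\mathbf h^t+\mathbf B\boldsymbol\phi^t+\boldsymbol\psi^t,\qquad\|\boldsymbol\psi^t\|\le Cq^t(\sqrt n+\|\mathbf h^t\|), \tag{18}$$
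where $\boldsymbol\phi^t=\eta(\widehat{\mathbf d}+\mathbf C\mathbf h^t;\theta)-\eta(\widehat{\mathbf d};\theta)-\mathbf P\mathbf C\mathbf h^t$. This nonlinear term satisfies
$$|\phi_j^t|\le|(\mathbf C\mathbf h^t)_j|\;\mathbb I\{|(\mathbf C\mathbf h^t)_j|\ge\Delta_j\}. \tag{19}$$

The term $\boldsymbol\phi^t$ need not be small relative to $\mathbf h^t$, but by (6) it is sparse. We exploit this through a small-gain argument, in the sense of [Zames, 1966]. For a matrix $\mathbf K$, let $\|\mathbf K\|_{[c]}$ be the largest norm of a submatrix with at most $cn$ rows and $cn$ columns. For $j\in\mathbb Z$, put
$$\boldsymbol\Gamma_j=\frac1{2\pi i}\oint_{|\mu|=1}\mu^{j-1}(\mu-\mathbf A)^{-1}d\mu,\qquad\mathbf K_j=\mathbf C\boldsymbol\Gamma_j\mathbf B.$$

**Lemma 4.** *Suppose $Q(-1)\ne0$. There is $q\in(\gamma,1)$ such that, w.h.p., $\mathbf A$ has no eigenvalue of modulus one and $\|\boldsymbol\Gamma_j\|\le Cq^{|j|}$ for all $j$. If $Q(-1)>0$, any $q\in(\rho_*,1)$ works, and $\mathbf A$ has spectral radius less than $q$. For every $\rho\in(q,1)$ there is $c>0$ such that, w.h.p.,*
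$$\sum_{j\in\mathbb Z}\rho^{-|j|}\|\mathbf K_j\|_{[c]}\le\tfrac12. \tag{20}$$

*Proof.* Let $\mathbf H=\mathbf X_S^T\mathbf X_S$ and $|\mu|>\sqrt b$. The equation $(\mu-\mathbf A)(\mathbf x,\mathbf f)=(\mathbf x',\mathbf f')$ is equivalent to
$$\mathbf x_{S^c}=\mathbf x'_{S^c}/\mu,\qquad(\mu-b)\mathbf f=\mathbf f'-\mathbf X\mathbf x,$$
$$\mu(\mathbf H-\ell(\mu))\mathbf x_S=(\mu-b)\mathbf x'_S+b\mathbf X_S^T\mathbf f'-\mathbf X_S^T\mathbf X_{S^c}\mathbf x'_{S^c}.$$
By Theorem 2, $Q$ has no root on the unit circle. Hence $\ell(\mu)$ stays away from $\mathcal L$ on some annulus $q\le|\mu|\le1/q$, and $(\mu-\mathbf A)^{-1}$ is bounded there w.h.p. If $Q(-1)>0$, then $\ell(\mu)$ stays away from $\mathcal L$ on all of $|\mu|\ge q$, for any $q>\rho_*$. Shifting the contour gives the bounds on $\boldsymbol\Gamma_j$.

These bounds control the tails of (20). It remains to show, for fixed $j$ and $\iota>0$, that $\|\mathbf K_j\|_{[c]}\le\iota$ w.h.p. under $P_0$ when $c$ is small.

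*Traces.* Put $\mathbf R=(\mathbf H-\ell(\mu))^{-1}$. The equations above show that the diagonal blocks of $\mathbf C(\mu-\mathbf A)^{-1}\mathbf B$ on $S$ and $S^c$ are
$$(\mu-b)\mathbf R-\mathbf I\qquad\text{and}\qquad\frac{\mathbf I}\mu-\frac{\mathbf X_{S^c}^T(\mathbf I-\mathbf X_S\mathbf R\mathbf X_S^T)\mathbf X_{S^c}}{\mu-b}.$$
Under $P_0$, the matrix $\mathbf X$ differs from an i.i.d. Gaussian matrix by a matrix of rank at most two. Replacing $\mathbf X$ by that Gaussian matrix changes these blocks by matrices of bounded rank and norm, and makes $\mathbf X_{S^c}$ independent of $\mathbf X_S$. By (16), the normalized traces therefore converge to
$$(\mu-b)m-1=0\qquad\text{and}\qquad\frac1\mu-\frac{1-b(1+\ell m)}{\mu-b}=0.$$
By bounded convergence on the contour, both diagonal blocks of $\mathbf K_j$ have normalized trace tending to zero.

*Symmetry.* Let $\boldsymbol\Pi$ project onto the span of $\mathbf a_S,\mathbf v_S,\mathbf a_{S^c},\mathbf v_{S^c}$, each extended by zero. Their limiting Gram matrix is invertible. Indeed, $\mathsf s$ and $Z-\alpha\mathsf s$ are linearly independent on $\{\mathsf s\ne0\}$, and $B+\tau Z$ and $B$ are linearly independent on $\{\mathsf s=0\}$. By (14), for small $c$, $\|\boldsymbol\Pi\mathbf x\|$ is uniformly small over unit vectors with at most $cn$ non-zero entries.

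Let $\mathbf O$ fix these four vectors, and act by independent Haar rotations on their orthogonal complements in $\mathbb R^S$ and $\mathbb R^{S^c}$. Both complements have dimension of order $n$. Under $P_0$, $\mathbf X\mathbf O$ has the same law as $\mathbf X$, so $\mathbf O^T\mathbf K_j\mathbf O$ has the same law as $\mathbf K_j$. Averaging over $\mathbf O$ replaces the block on each complement by its normalized trace times the identity, and removes the cross blocks. Thus
$$\|\mathbb E_{\mathbf O}[\mathbf O^T\mathbf K_j\mathbf O]-\boldsymbol\Pi\mathbf K_j\boldsymbol\Pi\|\to0,$$
and this average has $\|\cdot\|_{[c]}$ norm at most $\iota/2$ for small $c$.

For unit vectors $\mathbf x,\mathbf x'$, the form $\mathbf x^T\mathbf O^T\mathbf K_j\mathbf O\mathbf x'$ is $2\|\mathbf K_j\|$-Lipschitz in $\mathbf O$. By concentration on products of rotation groups [Meckes, 2019, Thm. 5.17], it deviates from its mean by more than $\iota/4$ with probability at most $2e^{-n\iota^2/C}$. We take a union bound over pairs of supports of size $\lfloor cn\rfloor$ and $1/4$-nets of their unit spheres. There are at most $e^{Cnc\log(1/c)}$ pairs of net points, so the claim follows for small $c$. □

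### 5.3 Proof of Theorem 4

Take $q<\rho<1$ and $c$ as in Lemma 4. By (6) and (19), there is $\epsilon\in(0,1)$ such that, w.h.p., $\boldsymbol\phi^t$ has at most $cn$ non-zero entries whenever $\|\mathbf h^t\|\le\epsilon\sqrt n$. We work on these events and on that of Lemma 1.

We have $\boldsymbol\Gamma_{j+1}-\mathbf A\boldsymbol\Gamma_j=\mathbb I\{j=0\}\mathbf I$, and $\mathbf A$ has no non-zero orbit that is bounded on all of $\mathbb Z$. Extending by zero before time $t_0$, we see that every bounded solution of (18) satisfies, for $t\ge t_0$,
$$\mathbf h^t=\bar{\mathbf h}^t+\sum_{s\ge t_0}\boldsymbol\Gamma_{t-s}\mathbf B\boldsymbol\phi^s,\qquad\bar{\mathbf h}^t=\boldsymbol\Gamma_{t-t_0+1}\mathbf h^{t_0}+\sum_{s\ge t_0}\boldsymbol\Gamma_{t-s}\boldsymbol\psi^s. \tag{21}$$
Suppose that $\boldsymbol\phi^t$ and all the $\boldsymbol\phi^s$ contributing to (21) have at most $cn$ non-zero entries. Apply $\mathbf C$ and restrict to the support of $\boldsymbol\phi^t$. By (19),
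$$\|\boldsymbol\phi^t\|\le\|\mathbf C\|\|\bar{\mathbf h}^t\|+\sum_{s\ge t_0}\|\mathbf K_{t-s}\|_{[c]}\|\boldsymbol\phi^s\|. \tag{22}$$

**Part (a).** Here $\boldsymbol\Gamma_j=\mathbf A^{j-1}$ for $j\ge1$ and $\boldsymbol\Gamma_j=\mathbf 0$ otherwise. So (21) is the usual variation of constants formula and does not require boundedness. Given $\iota\in(0,\epsilon)$, Theorem 1 provides a fixed $t_0$ with $q^{t_0}\le\iota$ and $\|\mathbf h^{t_0}\|\le\iota\sqrt n$ w.h.p.

Suppose $\|\mathbf h^s\|\le\epsilon\sqrt n$ for $t_0\le s\le t$. Then $\|\bar{\mathbf h}^s\|\le C_1\iota\sqrt n\,\rho^{s-t_0}$ for $t_0\le s\le t+1$. By (20), (22) and induction on $s$,
$$\|\boldsymbol\phi^s\|\le2\|\mathbf C\|C_1\iota\sqrt n\,\rho^{s-t_0}\qquad(t_0\le s\le t).$$
Now (21) gives $\|\mathbf h^{t+1}\|\le C_2\iota\sqrt n\,\rho^{t+1-t_0}$, where $C_2$ does not depend on $\iota$ or $t_0$. Choosing $\iota\le\epsilon/C_2$ lets the argument continue for all $t$. The finitely many times before $t_0$ are covered by Theorem 1.

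It follows that $\|\mathbf d^t-\widehat{\mathbf d}\|_\infty+|\theta_t-\theta|\le C\sqrt n\,\rho^t$. By Lemma 1, $\boldsymbol\beta^{t+1}$ has the signs of $\widehat{\boldsymbol\beta}$ once this bound is below $1/(n\log n)$. Applying this with a slightly smaller $\rho$ gives the stated time.

**Part (b).** Since $\ell_{\max}>2(1+b)$, Theorem 2(b) and Lemma 3 give $c_0>0$ for which the following holds w.h.p.

(∗) Neither algorithm has an eventually constant sign pattern whose support $T$ satisfies $|T\triangle S|\le c_0n$.

This proves assertion 1.

For assertion 2, suppose $\limsup_t\|\boldsymbol\beta^t-\widehat{\boldsymbol\beta}\|<c'\sqrt n$. Since $b_t\to b<1$, (1) gives $\limsup_t\|\mathbf h^t\|\le Cc'\sqrt n$. For small $c'$, (21) and (22) therefore hold from some $t_0$ onward, and $\bar{\mathbf h}^t\to\mathbf 0$. By (20) and (22), the finite number $L=\limsup_t\|\boldsymbol\phi^t\|$ satisfies $L\le L/2$. Thus $L=0$, and (21) gives $\mathbf h^t\to\mathbf 0$. By Lemma 1 the signs eventually equal those of $\widehat{\boldsymbol\beta}$, contradicting (∗).

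For assertion 3, suppose empirical AMP converges to $\boldsymbol\beta^\infty$ with $\|\boldsymbol\beta^\infty-\widehat{\boldsymbol\beta}\|\le c'\sqrt n$. Put $\mathbf r^\infty=\mathbf y-\mathbf X\boldsymbol\beta^\infty$. By (5), $\|\widehat{\boldsymbol\beta}\|_1/n$ has a positive limit, so $\boldsymbol\beta^\infty\ne\mathbf 0$ for small $c'$.

On the support of $\boldsymbol\beta^\infty$, the thresholding step gives $\mathbf X_j^T\mathbf z^t\to\theta\operatorname{sign}\beta_j^\infty$. Applying $\mathbf X_j^T$ to the update of $\mathbf z^t$ shows that $b_t$ converges to some $b'\in n^{-1}\mathbb Z$, with $\mathbf X_j^T\mathbf r^\infty=\theta(1-b')\operatorname{sign}\beta_j^\infty$. Multiplying by $\beta_j^\infty$ and summing gives
$$\theta(1-b')\|\boldsymbol\beta^\infty\|_1=(\mathbf X\boldsymbol\beta^\infty)^T\mathbf r^\infty=\theta(1-b)\|\widehat{\boldsymbol\beta}\|_1+O(c'n).$$
Hence $b'=b+O(c')<1$. It follows that $\mathbf z^t\to\mathbf r^\infty/(1-b')$, and that $\mathbf d^t$ converges to a vector $\mathbf d^\infty$ with $\|\mathbf d^\infty-\widehat{\mathbf d}\|=O(c'\sqrt n)$.

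Since $\boldsymbol\beta^\infty=\eta(\mathbf d^\infty;\theta)$, it is the LASSO solution for the penalty $\theta(1-b')$. This penalty is one of finitely many deterministic positive values. By Lemma 1, almost surely no coordinate of $\mathbf d^\infty$ has modulus $\theta$, so the signs are eventually constant. By (6), their support satisfies $|T\triangle S|\le c_0n$ when $c'$ is small. This contradicts (∗). □

## 6 DISCUSSION

Formula (12) explains the two outliers. Every selected column has inner product $\pm\lambda$ with the same residual, which adds the term $\mathbf a_S\mathbf a_S^T$ and can push an eigenvalue up. The design is also compressed along the estimation error, which gives the factor $\boldsymbol\Sigma$ and can push an eigenvalue down. The quadratic (7) describes how the two effects interact.

Several questions remain. We used Gaussian noise and did not treat the boundary case $Q(-1)=0$. In the stable phase, we prove convergence only for deterministic AMP, and we do not claim that the identification time is sharp. In the unstable phase, we give no bound on when deterministic AMP leaves the neighborhood of $\widehat{\boldsymbol\beta}$. We expect this to take order $\log n$ iterations, because fluctuations of relative size $n^{-1/2}$ should grow geometrically. If so, the range $t=O(\log n/\log\log n)$ considered in [Rush, 2020] would be within a factor $\log\log n$ of the longest possible for that algorithm.

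## References

[Asgari et al., 2025] Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

[Bai and Yin, 1993] Bai, Z. D. and Yin, Y. Q. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 21.

[Bayati and Montanari, 2011] Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57.

[Bayati and Montanari, 2012] Bayati, M. and Montanari, A. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58.

[Benaych-Georges and Nadakuditi, 2011] Benaych-Georges, F. and Nadakuditi, R. R. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227.

[Caltagirone et al., 2014] Caltagirone, F., Zdeborová, L., and Krzakala, F. On convergence of approximate message passing. *Proc. IEEE Int. Symp. Inf. Theory*.

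[Celentano et al., 2023a] Celentano, M., Fan, Z., and Mei, S. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, 51.

[Celentano et al., 2023b] Celentano, M., Montanari, A., and Wei, Y. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51.

[Li and Wei, 2024] Li, G. and Wei, Y. A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.

[Meckes, 2019] Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[Rangan et al., 2019] Rangan, S., Schniter, P., Fletcher, A., and Sarkar, S. On the convergence of approximate message passing with arbitrary matrices. *IEEE Trans. Inf. Theory*, 65.

[Rush, 2020] Rush, C. An asymptotic rate for the LASSO loss. *Proc. AISTATS*, PMLR 108.

[Tibshirani, 1996] Tibshirani, R. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 58.

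[Tibshirani, 2013] Tibshirani, R. J. The lasso problem and uniqueness. *Electron. J. Stat.*, 7.

[Zames, 1966] Zames, G. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Autom. Control*, 11.

[Zhou, 2014] Zhou, Q. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*, 109.
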